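# Typical turnpikes for competitive spectral radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** The competitive spectral radius is the value of a game in which two players control the growth of a product of matrices, or of nonlinear maps of a cone. We ask whether optimal plays typically become periodic. We take any finite family of invertible positive matrices and multiply each matrix by a Lipschitz gain depending on the direction of the state. For an open, dense and prevalent set of gains, all optimal plays converge to one periodic orbit. The eigenvector of the Shapley operator is then unique up to a constant, and a sufficiently fine discretization gives exactly optimal strategies. This is a two-player version of the typical periodicity theorems of ergodic optimization. It follows from a result that involves no optimization: a typical Lipschitz function solves a cohomological equation, with a Lipschitz transfer function, only along eventually periodic paths.

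## I. Introduction

### A. Motivation

In the matrix multiplication games of Asarin et al. [1], Min and Max take turns choosing the factors of an infinite product and compete over its growth rate. Akian, Gaubert and Marchesini [2] extended these games to nonexpansive maps, under the name of escape rate games, and called their value the competitive spectral radius.

Under a positivity assumption, Akian, Gaubert, Marchesini and Morris [3] approximate this value by discretizing an eigenproblem

$$\lambda+v(x)=\min_a\max_b\,[\,r(x,ab)+v(\varphi_{ab}(x))\,],\tag{1}$$

where $v$ is a Lipschitz function on a cross-section of a cone. In their experiment on a population model, they observe a *turnpike*: the optimal moves end up repeating, and the optimal trajectories have a common limit. Is this the rule?

It cannot always hold, since even one player with two positive matrices may have no periodic optimal product [4], [5]. We therefore ask whether it holds after a typical, arbitrarily small, Lipschitz perturbation of $r$.

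### B. Contributions

We show that it does (Theorem IV.1). The rewards having a turnpike form an open, dense and prevalent set. On this set, the eigenvector is unique up to a constant and the value is locally the mean reward of one cycle. Both players then have exactly optimal strategies with bounded recall, and the scheme of [3] produces exactly optimal strategies once its mesh is small enough (Corollary IV.2). There is no restriction on the dimension or on the contraction rate, and the images of the maps $\varphi_{ab}$ may overlap.

With one player, a standard approach is to reward a nearly optimal cycle until it becomes optimal. In a game, the opponent may simply avoid that cycle. We instead discard the minimum and the maximum in (1) and keep only the equality that holds along a play. Theorem III.1 shows that, for typical $r$, this equality alone forces eventual periodicity, simultaneously for all $\lambda$ and all Lipschitz $v$.

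Section II presents the games. Section III proves the result on the cohomological equation, and Section IV deduces the turnpike theorem. Section V returns to population dynamics.

### C. Related works

For one player, typical periodicity was conjectured by Hunt and Ott [6] and by Yuan and Hunt [7]. Contreras [8] proved the topological version for expanding maps; see also [9]. Prevalence was established for very regular functions on the shift [10], [11] and for analytic expanding circle maps [12]. Hao, Koval and Li [13] recently proved it for Lipschitz functions on subshifts of finite type. These results concern maximizing measures. Ours covers two players and overlapping dynamics, and also paths that optimize nothing.

For games with finitely many states, generic uniqueness of the eigenvector is due to Akian, Gaubert and Hochart [14]. Meyerovitch and Young [15] found games without eventually periodic equilibria in a different model, in which moves do not alternate.

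We borrow three ideas. Random perturbations at all scales are used in [10], [11]. Halving an almost periodic orbit until its points are well separated is in the spirit of [8], [9]. Imposing more independent conditions than there are dimensions is the principle of the embedding theorems of [16].

## II. Games with state-dependent gains

### A. The games

The action sets $\mathcal A,\mathcal B$ are finite. The elements of $E=\mathcal A\times\mathcal B$ are called *pairs* or *letters*. Each letter $e$ acts on a state space $X$ by a map $\varphi_e$.

**Assumption II.1.** The metric space $(X,d)$ is compact, has diameter at most 1, and is doubling (every ball is covered by boundedly many balls of half its radius). There are $\theta\in(0,1)$ and an integer $\beta\ge1$ such that

$$\theta^\beta d(x,y)\le d(\varphi_e x,\varphi_e y)\le\theta\, d(x,y).$$

A *reward* is an element $r$ of $\mathcal L=\operatorname{Lip}(X)^E$, equipped with the Lipschitz norm. At state $x$, Min chooses $a$, then Max chooses $b$. Min pays $r(x,ab)$ and the state becomes $\varphi_{ab}x$. The payoff is the upper limit of the average payment.

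**Example II.1 (Matrices with gains).** Let $(M_e)_{e\in E}$ be invertible nonnegative matrices whose products of some fixed length are all positive. Let $X$ be the standard simplex, or a compact invariant subset of it. Set $\hat x=x/\|x\|_1$ and $\varphi_e x=\widehat{xM_e}$.

These maps are bi-Lipschitz. By Birkhoff's contraction theorem, their compositions $\varphi_u$ along words $u$ have Lipschitz constants $O(\tau^{|u|})$ for some $\tau<1$. For $\theta\in(\tau,1)$, a multiple of $\sup_u\theta^{-|u|}\|\varphi_ux-\varphi_uy\|_1$ is therefore an equivalent metric satisfying Assumption II.1.

For $g\in\mathcal L$, consider

$$T_e(x)=\exp(g(\hat x,e))\,xM_e .$$

The logarithmic growth rate of these maps is the payoff of the reward $r(x,e)=\log\|xM_e\|_1+g(x,e)$. Matrix multiplication games correspond to $M_{ab}=A_aB_b$ and $g=0$.

If the matrices are positive and $\operatorname{Lip}(g)$ is small, this is an escape rate game for the Funk metric, as in [2], [3]. Indeed, let $0<x\le y$ and $s=\|y-x\|_1/\|y\|_1$. Then $\|\hat x-\hat y\|_1\le2s$ and $xM_e\le(1-cs)yM_e$, where $c$ is the ratio of the smallest entry to the largest. Hence $T_e$ is order preserving, and it is homogeneous.

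Hölder rewards are also covered, by replacing $d$ with $d^\alpha$.

### B. Eigenvectors and turnpikes

Let $Fv$ be the right-hand side of (1). An *eigenvector* is a Lipschitz solution of $Fv=\lambda+v$. Since $\operatorname{Lip}(Fv)\le\operatorname{Lip}(r)+\theta\operatorname{Lip}(v)$, eigenvectors exist by Schauder's theorem, and they all satisfy $\operatorname{Lip}(v)\le\operatorname{Lip}(r)/(1-\theta)$.

Fix an eigenvector and put $G(x,a,b)=r(x,ab)+v(\varphi_{ab}x)$. An action $a$ is *$h$-optimal* at $x$ if $\max_bG(x,a,b)\le Fv(x)+h$. A reply $b$ is $h$-optimal if $G(x,a,b)\ge\max_{b'}G(x,a,b')-h$. A pair is $h$-optimal if both of its components are, and *optimal* means 0-optimal.

By telescoping, optimal choices guarantee $\lambda$ to either player, so $\lambda$ is the value $\rho(r)$. An *optimal play* is a play made of optimal pairs. This is the relevant notion, since the mean payoff itself ignores sparse deviations.

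An *edge* is an element of $X\times E$. The distance between two edges is that of their states if their letters agree, and is infinite otherwise. A point $x$ and a word $u=u_0\cdots u_{n-1}$ define a *path* $(x,u)$ with edges $(x_i,u_i)$, where $x_0=x$ and $x_{i+1}=\varphi_{u_i}x_i$. We write

$$x\cdot u=x_n,\qquad u[i,t)=u_i\cdots u_{t-1},\qquad S(x,u)=\sum_{i<n}r(x_i,u_i).$$

For a nonempty word $w$, the *cycle* $O(w)$ is the path $(y,w)$, where $y$ is the unique point with $y\cdot w=y$. Its mean reward is $\bar r(w)$.

**Definition II.1.** The reward $r$ has a *turnpike* if there is a cycle $O(w)$ with distinct states $y_0,\dots,y_{p-1}$ such that, for every eigenvector:

1. $w_i$ is the only optimal pair at $y_i$;
2. the word of every optimal play, from every initial state, ends with $www\cdots$.

By contraction, the states of such a play converge to the cycle.

### C. Random rewards

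A Borel set $\mathcal T\subset\mathcal L$ is *prevalent* if there is a random element $\omega$, with compactly supported law, such that for each $r_0\in\mathcal L$ we have $r_0+\omega\in\mathcal T$ almost surely. Prevalent sets are dense [17].

For $k\ge1$, let $X_k$ be a maximal $\theta^k/8$-separated subset of $X$. *Rounding at level $k$* means moving a point to a nearest point of $X_k$. By doubling, there is $C_0$ such that $|X_k|\le C_0^k$ and every ball of radius $4\theta^h$ contains at most $C_0^n$ points of $X_{h+n}$, for $n\ge1$.

The *bumps of level $k$* are the functions

$$\psi(x,e')=\mathbf 1_{e'=e}\,\big(\theta^k/4-d(x,z)\big)_+,\qquad z\in X_k,\ e\in E.$$

For each edge $y$, one of them is at least $\theta^k/8$ at $y$ and vanishes at distance $\ge\theta^k$ from $y$. We call it a bump *at $y$*. Define

$$\omega=\sum_{k\ge1}k^{-2}\sum_{\psi\text{ of level }k}\xi_\psi\psi,$$

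where the $\xi_\psi$ are independent and uniform on $[-1,1]$. The bumps of one level have bounded overlap. Hence the series converges in $\mathcal L$ uniformly in $\xi$, and its law has compact support. We fix $r_0$ and put $r=r_0+\omega$.

**Lemma II.2.** *Let $\Lambda_1,\dots,\Lambda_m$ be continuous affine forms on $\mathcal L$, with linear parts $\Lambda_i'$. Let $\psi_1,\dots,\psi_m$ be bumps of levels $k_1,\dots,k_m$, with $D=\det(\Lambda_i'(\psi_j))\ne0$. Then*

$$\mathbb P\big(|\Lambda_i(r)|\le\eta_i\text{ for all }i\big)\le|D|^{-1}\prod_ik_i^2\eta_i .$$

*Proof.* Condition on the coefficients of all other bumps. The remaining $m$ coefficients have density at most $2^{-m}$, and must lie in a parallelepiped of volume $|D|^{-1}\prod_i2k_i^2\eta_i$. ∎

## III. Typical solutions of the cohomological equation

Given $\lambda\in\mathbb R$ and any Lipschitz function $v$, put

$$c(x,e)=r(x,e)+v(\varphi_ex)-v(x)-\lambda .$$

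A path is *tight* if $c=0$ on its edges, and *$k$-tight* if $|c|\le\theta^k$ on its edges.

**Theorem III.1.** *Almost surely, for every $\lambda$ and every Lipschitz $v$, there is $n_0$ such that the word of every infinite tight path is periodic from time $n_0$ on, with period at most $n_0$.*

We first show that there are few nearly tight words. We then show that a tight path must return quickly, and that it cannot leave the loop so formed.

All exceptional events below are defined without reference to $(\lambda,v)$, so one null set serves for every choice. The constants $C$ and the thresholds implicit in "large" may depend on $r,\lambda,v$, but never on the path.

We shall repeatedly use the fact that $c$ is Lipschitz, together with

$$S(x,u)=|u|\lambda+v(x)-v(x\cdot u)+\sum_ic(x_i,u_i).\tag{2}$$

In particular, a $k$-tight cycle has mean within $\theta^k$ of $\lambda$. We also use *shadowing*: if $d(x,x\cdot w)\le\eta$, then the path $(x,w)$ stays within $\eta/(1-\theta)$ of $O(w)$.

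### A. Returns and fans

A *$k$-return* of a path is a pair of times $i<t$ with $d(x_i,x_t)\le\theta^k$.

**Lemma III.2.** *Fix nonempty deterministic sets $\mathcal U_n\subset E^n$ and integers $k_n\le n^2$ such that*

$$\log|\mathcal U_n|+\log^2n=o(k_n/\log n).$$

*Almost surely, for large $n$, the following holds. If $u\in\mathcal U_n$ and a $k_n$-tight path $(x,u)$ has $k_n$-returns $(i,t)$ and $(i',t')$ with $t<t'$, then $u_i=u_t$.*

*Proof.* Put $k=k_n$ and $s=\lfloor k/(8\log_2n)\rfloor$. Consider the pairs of nonempty words $w,w'$ of length at most $2n$ that are concatenations of at most $3+\log_2n$ factors of one word of $\mathcal U_n$. There are at most $|\mathcal U_n|e^{O(\log^2n)}=e^{o(s)}$ such pairs.

Suppose that $1\le j\le k$ and that some edge of $O(w')$ is at distance $\ge\theta^j$ from all edges of $O(w)$. By Lemma II.2, with a bump at that edge, the inequality

$$|\bar r(w')-\bar r(w)|>\theta^{j+s/2}\tag{3}$$

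fails with probability at most $16nk^2\theta^{s/2}$. By Borel–Cantelli, (3) holds in all these cases for large $n$.

By shadowing, the cycles of $u[i,t)$ and $u[i',t')$ are $(k-s)$-tight. Start from the first. Whenever the current cycle is $m$-tight and its states at two different times are within $\theta^{m-3s}$, replace it by the cycle of the shorter arc between them. The new cycle is $(m-4s)$-tight and at most half as long. After at most $\log_2n$ steps we obtain an $m$-tight cycle $O(w)$, with $4s\le m\le k-s$, whose states are more than $\theta^{m-3s}$ apart.

The means of the two original cycles are within $2\theta^m$ of $\bar r(w)$. By (3), all their edges are within $\theta^{m-s}$ of edges of $O(w)$. Thus $O(w)$ has an edge $(y,u_i)$ and a state $y'$ such that $d(x_t,y)$ and $d(x_{t'},y')$ are at most $C\theta^{m-s}$.

Let $w'$ be $u[t,t')$ followed by the arc of $w$ from $y'$ to $y$. Shadowing gives $|\bar r(w')-\bar r(w)|\le C\theta^{m-s}$. The first edge of $O(w')$ has letter $u_t$, and its state is within $C\theta^{m-s}$ of $y$. If $u_t\ne u_i$, this edge is at distance $\ge\theta^{m-2s}$ from every edge of $O(w)$, contradicting (3). ∎

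Put $\kappa(n)=\lceil n\log^2n\rceil$ and fix an integer $J$. A *fan at $x$* consists of words $u^0,\dots,u^J$ of length $n$ and times $t_1,\dots,t_J$ with the following property. For each $j\ge1$, the edge of $(x,u^j)$ at time $t_j$, called the *$j$-th pivot*, is at distance more than $\theta^{\kappa(n)}/2$ from all edges of $(x,u^0),\dots,(x,u^{j-1})$.

**Lemma III.3.** *Almost surely, for large $n$, every set of more than $n^3$ words of length $n$ that are $\kappa(n)$-tight from a common point $x$ contains a fan at $x$. Moreover, $t_j$ can be taken to be the first time at which $u^j$ differs from $u^0$.*

*Proof.* Put $\delta=\theta^{\kappa(n)}$. Call $t$ a *departure* of a path if there is $i<t$ with $d(x_i,x_t)\le\delta$ and $u_i\ne u_t$. By Lemma III.2 with $\mathcal U_n=E^n$, each of our paths has at most one departure.

Define the type of a word as $(t,i_0)$, where $t$ is its departure and $i_0$ is the first time with $d(x_{i_0},x_t)\le\delta/2$. Both are $\infty$ if there is no departure. Some type contains more than $|E|^{J+1}$ words. In their prefix tree, some word $u^0$ passes through at least $J+2$ branching nodes. Choose branching times $t_1>\dots>t_J$ outside $\{t,i_0\}$, and let $u^j$ be a word of this type that branches off at $t_j$.

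Let $u$ be one of $u^0,\dots,u^{j-1}$, with states $x_s$. It agrees with $u^j$ before $t_j$ and differs from it at $t_j$. Suppose that its edge at time $s$ is within $\delta/2$ of the $j$-th pivot. Then $s\ne t_j$, and $\max(s,t_j)$ is a departure of $u$. Since $t_j\ne t$, we get $s=t>t_j$. Since $t_j\ne i_0$, we get $i_0<t_j$ and $d(x_{i_0},x_{t_j})\le\delta$. One of $u,u^j$ therefore has a departure at $t_j$, a contradiction. ∎

### B. Counting nearly tight words

**Lemma III.4.** *There is $J$, depending only on the dynamics, such that almost surely the following hold for large $T$ and all $n\le T/\log^3T$.*

*(a) Given $x\in X$ and a ball of radius $\theta^{T/4}$, at most $T^3$ words $u$ of length $n$ are $T/3$-tight from $x$ and have $x\cdot u$ in the ball.*

*(b) Let $n\ge\sqrt T$ be a multiple of $4\beta$. Fix $u^0,\dots,u^J\in E^n$ and times $t_j<n/(4\beta)$. Let $Y$ be the set of points from which these words are $T/3$-tight and form a fan. The intersection of $Y$ with any ball of radius $\theta^{\kappa(n)}$ is covered by $T^{3T/n}$ balls of radius $\theta^{T/4}$.*

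*Proof.* (a) If there are more words, then $n$ is large, and Lemma III.3 provides a fan among them. Round $x$ at level $\lceil T/3\rceil$. By (2),

$$|S(x,u^j)-S(x,u^0)|\le CT\theta^{T/4}\le\theta^{T/5}\qquad(1\le j\le J).$$

Since $\kappa(n)=o(T)$, a bump of level $\lceil T/10\rceil$ at the $j$-th pivot vanishes on the preceding paths. The matrix in Lemma II.2 is thus triangular. For a given rounded point, words and times, these inequalities have probability at most $\theta^{JT/20}$. There are at most $C_0^Te^{o(T)}$ choices, so Borel–Cantelli applies if $J$ is large.

(b) Let $h$ be an integer with $\kappa(n)\le h\le T/4$. We claim that no ball of radius $\theta^h$ contains $T^3$ points of $Y$ at mutual distances greater than $\theta^{h+n/4}$. Applying this at the at most $T/n$ levels $h=\kappa(n),\kappa(n)+n/4,\dots$ proves (b).

Suppose that such points exist. Round them at level $h+n$ and put $k=h+3n/4$. Since $\beta t_j<n/4$, the $j$-th pivots of different points are at least $\theta^{h+n/2}/2$ apart. Any edge is therefore within $\theta^k$ of at most $J$ pivots.

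Select points $x^0,\dots,x^T$ successively, so that the pivots of each are at distance $\ge\theta^k$ from all edges of the fans of the earlier ones. This is possible because each selection excludes at most $J(J+1)n$ points. For $1\le i\le T$ and $1\le j\le J$, set

$$\Lambda_{ij}=S(x^i,u^j)-S(x^i,u^0)-S(x^0,u^j)+S(x^0,u^0).$$

When we substitute (2), the values of $v$ at the initial points cancel. Also $d(x^i\cdot u^j,x^0\cdot u^j)\le4\theta^{h+n}$ for $0\le j\le J$. Hence

$$|\Lambda_{ij}|\le Cn\theta^{h+n}\le\theta^{k+n/8}.$$

Take a bump of level $k$ at the $j$-th pivot of $x^i$. In the lexicographic order of $(i,j)$, the matrix of Lemma II.2 is triangular, with diagonal entries at least $\theta^k/8$. For given data, the probability is at most

$$(8T^2\theta^{n/8})^{JT}\le\theta^{JTn/10}.$$

There are at most $C_0^T$ choices for $x^0$, at most $C_0^n$ for each further point, and $e^{o(Tn)}$ for the remaining data. For large $J$, the resulting bound is summable over $n$ and $T$. ∎

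Let $L_T$ be the set of words of length $T$ that are $T$-tight from some point, and put $W(T)=\max_{0\le n\le T}\log|L_n|$. The factors of length $n$ of a word of $L_T$ belong to $L_n$. Fix a base point $o\in X$.

**Proposition III.5.** *Almost surely, $W(T)=O(T^\alpha)$ for every $\alpha>0$.*

*Proof.* Take $T,n$ as in Lemma III.4(b), and put $n_1=n/(4\beta)$ and $\kappa=\kappa(n)$. Consider the prefix tree of $L_T$. If $p$ and $pu$ are nodes and $|p|\ge T/2$, then $u$ is $T/3$-tight from $o\cdot p$, because $p$ determines the state within $\theta^{T/2}$.

Call $p$ *bushy* if $T/2\le|p|\le T-n$ and $p$ has more than $n^3$ descendants $n_1$ levels below it. Extend each of these descendants to $n$ levels below $p$. Lemma III.3 gives a fan at $o\cdot p$, with words in $L_n$ and times less than $n_1$. Moreover, $o\cdot p$ is determined within $\theta^\kappa$ by the last $\kappa$ letters of $p$. By Lemma III.4(b), the points $o\cdot p$ with $p$ bushy are covered by

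$$B=e^{(J+2)W(\kappa)}n^JT^{3T/n}$$

balls of radius $\theta^{T/4}$.

Now fix any node $p$ with $|p|\ge T/2$, and count its descendants $n'\le T/\log^3T$ levels below. For each descendant, let $p^*$ be the last bushy node on the branch from $p$ to it, or $p$ if there is none. By Lemma III.4(a), there are at most $1+T^4B$ possibilities for $p^*$.

Split the rest of the branch into one letter, then blocks of length $n_1$ for as long as at least $n$ letters remain, then a final word of length less than $n$. Each block starts at a node that is not bushy. This leaves at most $|E|\,n^{3T/n_1}e^{W(n)}$ possibilities.

At most $\log^3T$ such stretches lead from depth $\lceil T/2\rceil$ to depth $T$. Therefore

$$\log|L_T|\le W(\lceil T/2\rceil)+C\log^4T\,\big(W(\kappa(n))+T/n\big).$$

Suppose that $W(T)=O(T^\alpha)$ with $0<\alpha\le1$, as is trivially true for $\alpha=1$. Choose for $n$ the least multiple of $4\beta$ above $T^{1/(1+\alpha)}$. The recurrence gives $W(T)=O(T^{\alpha'})$ for every $\alpha'>\alpha/(1+\alpha)$. The infimum of the admissible exponents is thus zero. ∎

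Let $\mathcal S_n$ be the deterministic set of words of length $n$ having at most $\sqrt n$ distinct factors of length $\lceil\log^5n\rceil$. Listing these factors and then cutting the word into blocks gives

$$\log|\mathcal S_n|=O(n/\log^4n).$$

By Proposition III.5 with $\alpha=1/10$, the word of every tight path of large length $n$ lies in $\mathcal S_n$. Lemma III.2 with $\mathcal U_n=\mathcal S_n$ now yields a stronger statement on returns.

**Corollary III.6.** *Almost surely, for large $n$, if a tight path of length $n$ has $\lceil n/\log^2n\rceil$-returns $(i,t)$ and $(i',t')$ with $t<t'$, then $u_i=u_t$.*

### C. Recurrence of tight paths

**Proposition III.7.** *Put $N=\lceil n/\log n\rceil$. Almost surely, for large $n$, every infinite tight path has an $N$-return $(i,t)$ with $n\le i<t\le2n$.*

*Proof.* **Step 1: regular words.** The following construction depends only on a word $u\in E^{2n}$, ties being broken by fixed rules. Put

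$$q=\lceil\log^5n\rceil,\quad I=\{n,\dots,2n-1\},\quad z_t=o\cdot u[0,t),\quad y_t=(z_t,u_t).$$

Join $s,t\in I$ when $d(z_s,z_t)\le\theta^q$, and call the connected components *clusters*. Choose a most frequent letter in each cluster. A time is *good* if it carries the letter of its cluster, and *bad* otherwise.

For a bad time $t$, let $t+\ell_t$ be the next bad time, or $2n$ if there is none. Rank the bad times by decreasing $\ell_t$. Let $\delta_t\in[0,\infty]$ be the distance from $y_t$ to the edges of the bad times ranked before $t$. Call $t$ a *root* if $\delta_t>\theta^q$. Otherwise, let $\pi(t)$ be a bad time ranked before $t$ that attains this distance.

Call $u$ *regular* if:

- (R1) the points $z_n,\dots,z_{2n}$ are at mutual distances at least $\theta^{N+1}$;
- (R2) there are at most $n/\log^2n$ bad times and at most $n^{1/4}$ roots;
- (R3) every $\ell_t$ is at most $2N$, and the $\ell_t$ of the non-roots sum to at least $n/2$.

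**Step 2: an infinite tight path without the required return begins with a regular word.** Property (R1) holds because $d(z_t,x_t)\le\theta^n$ for $t\ge n$.

Put $Q=|L_q|$, so that $\log Q=O(q^{1/10})$ and $Q=n^{o(1)}$. Two times preceded by the same $q$ letters have their points $z_t$ within $\theta^q$. Hence there are at most $|E|Q$ roots, and the points of a cluster are within $2Q\theta^q$ of each other.

To count bad times, let $H$ be the conditional entropy of the letter given the cluster, for a uniform time in $I$. The proportion of bad times is at most $H$, since $1-\max_ip_i\le-\sum_ip_i\log p_i$ for every probability vector.

Choose $t_0$ uniformly in $I$. Given $t_i$, choose $s_i$ uniformly in its cluster, output $u_{s_i}$, and set $t_{i+1}=s_i+1$, with $2n$ replaced by $n$. All these times are uniform. Given $t_i$, the next output is independent of the earlier ones. The first $T=\lfloor q/2\rfloor$ outputs therefore have entropy at least $TH$.

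With probability at least $1-T/n$, no replacement occurs. In that case, the path from $z_{s_0}$ with the output word stays within $CQ\theta^q$ of the points $z_{s_i}$, so this word belongs to $L_T$. Thus

$$TH\le W(T)+\log2+(T^2/n)\log|E|.$$

This gives $H=O(q^{-9/10})$ and proves (R2).

For (R3), call a maximal interval $[a,b)$ of good times a *long run* if its length $\ell$ is at least $\sqrt n$. Two of its first $Q+1$ times are preceded by the same $q$ letters. Their successors share a cluster, and hence a letter, for as long as both are good. So there is $1\le p\le Q$ with

$$d(z_{b-p},z_b)\le\theta^{q+\ell-Q}.$$

By (R1), $\ell<2N$. Moreover, $(b-p,b)$ is an $\ell/2$-return of the tight path. If $b<2n$, then $b$ is bad and lies in the cluster of $b-p$, so $u_{b-p}\ne u_b$.

Let $R\ge\sqrt n$. Two long runs with lengths in $[R,2R)$ must end more than $R\log^{3/2}n$ apart. Otherwise, both returns would lie in a subpath of length $n'=\lceil2R\log^{3/2}n\rceil$. Since $\lceil n'/\log^2n'\rceil\le R/2$, this would contradict Corollary III.6. Summing over $R=2^i\sqrt n\le2N$, the long runs have total length at most

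$$\sum_R2R\Big(1+\frac{n}{R\log^{3/2}n}\Big)=o(n).$$

The $\ell_t$ of all bad times sum to at least $n-2N$. The roots contribute at most $n^{1/4}(\sqrt n+1)+o(n)$. This proves (R3).

**Step 3: almost surely, for large $n$, no regular word is tight from any point.** Let $u$ be regular and $\mu\in\mathbb R$. Put $\Sigma_t=\sum_{n\le s<t}(r(y_s)-\mu)$. For each bad time $t$, define

$$\Lambda_t=\begin{cases}\Sigma_{t+\ell_t}&\text{if $t$ is a root},\\ \Sigma_{t+\ell_t}-\Sigma_{\pi(t)+\ell_t}&\text{otherwise.}\end{cases}$$

Let $t$ be a non-root. The times $t$ and $\pi(t)$ carry the same letter. Since $\ell_t\le\ell_{\pi(t)}$, each is followed by at least $\ell_t-1$ good times. By induction, corresponding times share a cluster and a letter. Consequently,

$$d(z_{t+\ell_t},z_{\pi(t)+\ell_t})\le\theta^{\ell_t}\delta_t .$$

Suppose that $u$ is tight from some point and that $|\mu-\lambda|\le\theta^{4N}$. By (2), $\Sigma_t=v(z_n)-v(z_t)+O(n\theta^{4N})$. Since $\theta^{\ell_t}\delta_t\ge\theta^{3N+1}$, we obtain, for large $n$,

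$$|\Lambda_t|\le n\ \text{ for roots},\qquad|\Lambda_t|\le n\theta^{\ell_t}\delta_t\ \text{ for non-roots}.\tag{4}$$

We now bound the probability of (4) for fixed $u$ and $\mu$. For a bad time $t$, let $k_t\le N+1$ be the least integer with $\theta^{k_t}\le\min(\delta_t,\theta^q)$, and let $\psi_t$ be a bump of level $k_t$ at $y_t$. It vanishes on the edges of the bad times ranked before $t$. It also vanishes on the edges of all good times, because a good time with the same letter lies in another cluster.

The matrix $(\Lambda_t'(\psi_s))$, indexed by the bad times, is therefore obtained as follows.

1. Start from $(\psi_s(y_t))$, which is triangular for the ranking, with diagonal entries at least $\theta^{k_t}/8$.
2. Take the partial sums of its rows in chronological order.
3. For all non-roots $t$ simultaneously, subtract row $\pi(t)$ from row $t$.

The third operation uses the fact that $\pi(t)$ is the last bad time before $\pi(t)+\ell_t$. The last two operations are unitriangular, for the chronological order and for the ranking respectively. Hence the determinant is at least $\prod_t\theta^{k_t}/8$. By Lemma II.2, (R2) and (R3), the probability of (4) is at most

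$$\prod_{\text{roots}}8n^3\theta^{-q}\prod_{\text{non-roots}}8n^3\theta^{\ell_t-1}\le\theta^{n/2}e^{o(n)}.$$

It suffices to let $u$ range over $\mathcal S_{2n}$ and $\mu$ over the multiples of $\theta^{4N}$ in $[-n,n]$. There are $e^{o(n)}$ choices, and Borel–Cantelli concludes the proof. ∎

*Proof of Theorem III.1.* Fix a large $n$. An infinite tight path has an $N$-return $(i,t)$ with $t\le2n$ and $t-i\le n$. Proposition III.7, applied from time $t$, gives another $N$-return ending in $(t,t+2n]$. Corollary III.6, applied to the subpath of length $3n$ starting at $i$, gives $u_i=u_t$. Then $(i+1,t+1)$ is again an $N$-return, and the argument repeats. We may take $n_0=2n$. ∎

## IV. Turnpikes and exactly optimal strategies

**Theorem IV.1.** *Under Assumption II.1, the rewards having a turnpike form an open, dense and prevalent subset of $\mathcal L$. If $r$ has the turnpike $O(w)$, its eigenvector is unique up to an additive constant. Every $r'$ close to $r$ has the same turnpike, and $\rho(r')=\bar r'(w)$.*

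*Proof.* **Prevalence.** There are countably many cycles. By Lemma II.2, almost surely any two cycles with different edge sets have different means. Take $r$ with this property and that of Theorem III.1, and let $v$ be any eigenvector.

Optimal plays are tight. They are therefore eventually periodic and converge to tight cycles. A shortest tight cycle $O(w)$ has distinct states. Every cycle of mean $\rho(r)$ has the same edges as $O(w)$, and so runs around it. Hence this cycle does not depend on $v$, and condition 2 of Definition II.1 holds.

Suppose that a pair $e\ne w_i$ is optimal at $y_i$. Follow $O(w)$ for more than $n_0+n_0|w|$ steps, ending at $y_i$. Then play $e$ and continue optimally. This path is tight. From time $n_0$ on, its word has a period that is a multiple of $|w|$ and at most $n_0|w|$. It agrees with the word of the cycle for one such period, and hence forever. This contradiction proves condition 1.

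**Uniqueness.** Now let $r$ be any reward with a turnpike, and let $v,v'$ be eigenvectors. Both satisfy the tightness equations along the turnpike, so $v'-v$ is constant there.

Let $x$ maximize $v'-v$. Choose $a$ optimal for $v$, then a reply $b$ optimal for $v'$, and put $x'=\varphi_{ab}x$. Then

$$\rho+v(x)\ge r(x,ab)+v(x'),\qquad\rho+v'(x)\le r(x,ab)+v'(x').$$

Maximality forces two equalities. So $ab$ is optimal for $v$, and $x'$ is again a maximizer. Iterating gives an optimal play of maximizers, which converges to the turnpike. The maximum of $v'-v$ is thus attained there. By symmetry so is the minimum, and $v'-v$ is constant.

**Openness.** There are $\varepsilon,\gamma>0$ and an integer $K$ such that, writing $U$ for the union of the open balls $B(y_i,\varepsilon)$:

- (T1) $w_i$ is the only $\gamma$-optimal pair at the points of $B(y_i,\varepsilon)$;
- (T2) any $K$ consecutive $\gamma$-optimal pairs lead into $U$.

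Property (T1) follows from continuity, and it makes $U$ invariant under $\gamma$-optimal pairs. If (T2) failed for all $K$ and all smaller $\gamma$, compactness would produce an optimal play that never enters $U$.

Let $r_j\to r$, and let $v_j$ be any eigenvectors of $r_j$ with $v_j(o)=v(o)$. They are equi-Lipschitz, so uniqueness gives $v_j\to v$ uniformly. For large $j$, every optimal pair for $(r_j,v_j)$ is thus $\gamma$-optimal for $(r,v)$. By (T1) and (T2), $O(w)$ is a turnpike for $r_j$. The formula for the value follows from (2). Finally, the set is open, hence Borel, and its prevalence implies its density. ∎

**Corollary IV.2.** *If $r$ has a turnpike, there is $h>0$ such that every strategy making only $h$-optimal choices guarantees exactly $\rho(r)$ against every opponent.*

*Proof.* Take $h=\gamma/(K+1)$, and call a choice of the opponent a *mistake* if it is not $\gamma$-optimal. Suppose that Min uses such a strategy. By (T1), each step satisfies

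$$c\le h\,\mathbf 1_{x\notin U}-(\gamma-h)\,\mathbf 1_{\text{mistake}}.$$

By (T2), a finite play with $m$ mistakes has at most $K(m+1)$ steps outside $U$. The sum of $c$ along it is therefore at most $hK$. By (2), the payoff is at most $\rho(r)$. For Max, the same inequalities hold with $-c$ in place of $c$. ∎

The last $m$ pairs determine the state within $\theta^m$. Hence both players have exactly optimal strategies that recall only a bounded number of moves.

The corollary also applies to the algorithm of [3], whenever the game satisfies its hypotheses. Its interpolated outputs $f$ are equi-Lipschitz, and the oscillation of $Ff-f$ tends to zero with the mesh. By compactness and uniqueness, they converge uniformly to $v$, up to constants. For all sufficiently fine meshes, the strategies attaining the minimum and the maximum in $Ff$ are therefore exactly optimal. Played against each other, they follow the word of the turnpike after $K$ steps.

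## V. Application: population dynamics

In the model of [3], Min chooses positive survival rates $s=(s_1,s_2)$ and Max chooses positive fertility rates $f=(f_1,f_2,f_3)$. The population vector is multiplied by

$$M_{sf}=\begin{pmatrix}f_1&s_1&0\\f_2&0&s_2\\f_3&0&0\end{pmatrix}.$$

The determinant is $s_1s_2f_3\ne0$, and every product of three such matrices is positive. Example II.1 thus applies to all finite action sets. The factor $\exp(g(\hat x,sf))$ models a dependence of growth on the age distribution.

For an open, dense and prevalent set of gains $g$, the optimal interventions and responses settle into one periodic schedule, whatever the initial population. The age distribution converges to a cycle, and the schedule is unchanged by small errors in $g$.

## VI. Conclusion

The turnpike observed in [3] is typical among games with Lipschitz gains, provided that periods greater than one are allowed. When it occurs, approximate eigenvectors suffice to play exactly optimally.

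Our perturbations use infinitely many scales. We do not prove typicality when only the matrix entries vary, a question that contains the generic finiteness problem for the joint spectral radius of positive matrices. It would also be interesting to treat perturbations that are small in the $C^2$ norm, and to bound the mesh needed for exact optimality.
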